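# No Economy of Scale: Lower Bounds for Top-$k$ Eigenvectors and Compressed MMWU

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast algorithms for eigenvector problems apply a matrix polynomial to a block of $k$ vectors, and pay (block size) $\times$ (degree) matrix-vector products. For low-rank approximation, known lower bounds capture one factor or the other. It has been open whether an adaptive algorithm can share work among the $k$ vectors.

We prove that the product is necessary. Rank-$k$ approximation with relative error $\varepsilon$ needs $\Omega(k/\varepsilon^{1/3})$ products in Frobenius norm, $\Omega(kp^{1/6}/\varepsilon^{1/3})$ in Schatten-$p$ norm for $p\le1/\varepsilon$, and $\Omega\big(\frac{k}{\sqrt\varepsilon}\log(2+\frac{d\sqrt\varepsilon}{k})\big)$ in spectral norm, each capped at the dimension $d$. This determines the complexity in every Schatten norm up to logarithmic factors. In spectral norm it is tight up to a constant once $d\ge(k/\sqrt\varepsilon)^{1.01}$.

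We also prove a direct-sum theorem for every continuous function $f$: in high dimension, applying $f(A)$ to $k$ vectors costs $\Omega(k)$ times the approximate degree of $f$. This settles the matrix-vector cost of a $k$-dimensional sketch of matrix multiplicative weights, and of positive definite linear systems with $k$ right-hand sides.

## 1 Introduction

Allen-Zhu and Li [3] accelerated the *matrix multiplicative weight update (MMWU)* method by compressing its strategy from dimension $\widetilde O(T)$ to dimension 3, where $T$ is the number of rounds. Their speedup rests on a simple accounting rule: a sketch of dimension $k$ costs $k$ times as much as a sketch of dimension one. The same rule governs the best algorithms for the top $k$ eigenvectors [2, 16], where the dimension cannot be compressed below $k$. In this paper we ask whether any algorithm can break this rule.

**Matrix-Vector Model.** An algorithm accesses a symmetric matrix $A\in\mathbb R^{d\times d}$ only through *queries* $v\mapsto Av$. It may be adaptive and randomized, and all other computation is free. It must succeed with probability $2/3$ on every input.

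**Top-$k$ Problem.** Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$, and let $A_k$ be a best rank-$k$ approximation. The algorithm outputs $W\in\mathbb R^{d\times k}$ with orthonormal columns. There are two standard goals:

$$\text{(PCA)}\quad \|AW\|_F^2\ge(1-\varepsilon)\sum_{i\le k}\sigma_i^2,\qquad\qquad \text{(LRA}_p)\quad \|A(I-WW^\top)\|_{S_p}\le(1+\varepsilon)\|A-A_k\|_{S_p}.$$

Here $\|\cdot\|_{S_p}$ is the Schatten-$p$ norm, so $p=1,2,\infty$ give the nuclear, Frobenius and spectral norms.

### 1.1 Known Results

**Upper Bounds.** The block Krylov method of Musco and Musco [16] solves PCA and LRA$_\infty$ with $O(k\log d/\sqrt\varepsilon)$ queries. Bakshi, Clarkson and Woodruff [4] solve LRA$_p$ with $\widetilde O(kp^{1/6}/\varepsilon^{1/3})$ queries for $p\le O(\log d/\varepsilon)$. For larger $p$, the spectral guarantee suffices. Throughout, $\widetilde O$ hides factors polylogarithmic in $d/\varepsilon$ (or in $d$ and $T$).

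**Lower Bounds for LRA.** For $k=1$, it is known that $\Omega(\varepsilon^{-1/3})$ queries are needed for constant $p$ [4]. Bakshi and Narayanan [5] proved $\Omega(\log d/\sqrt\varepsilon)$ for $k=1$, $p=\infty$ and large $d$. To our knowledge, no lower bound for LRA multiplies $k$ by a growing function of $1/\varepsilon$.

**Lower Bounds for PCA.** Simchowitz, El Alaoui and Recht [18] proved $\Omega(k\log d/\sqrt\varepsilon)$ when $d$ is at least a suitable polynomial in $k$ and $1/\varepsilon$. In that range, the PCA part of our Theorem 1 is their result. However, their instances are too large to be hard in Frobenius norm, because the permitted error grows with the dimension.

**Reduction to Block Krylov.** Chewi *et al.* [10] simulate $t$ adaptive queries by a block Krylov method of block size $t$ and depth $t$. This transfers lower bounds on the degree. It cannot detect a factor $k$, since the simulator may spend $t$ queries on each of the $k$ vectors.

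| Problem | Upper bound | Previous lower bound | **This paper** |
|---|---|---|---|
| Frobenius LRA | $\widetilde O(k/\varepsilon^{1/3})$ [4] | $\Omega(1/\varepsilon^{1/3})$, $k=1$ [4] | $\Omega(k/\varepsilon^{1/3})$ |
| LRA$_p$, $p\le1/\varepsilon$ | $\widetilde O(kp^{1/6}/\varepsilon^{1/3})$ [4] | as above, constant $p$ | $\Omega(kp^{1/6}/\varepsilon^{1/3})$ |
| Spectral LRA | $O(k\log d/\sqrt\varepsilon)$ [16] | $\Omega(\log d/\sqrt\varepsilon)$, $k=1$ [5] | $\Omega\big(\frac k{\sqrt\varepsilon}\log(2+\frac{d\sqrt\varepsilon}k)\big)$ |
| PCA | $O(k\log d/\sqrt\varepsilon)$ [16] | matching, for $d\ge\mathrm{poly}(k/\varepsilon)$ [18] | $\Omega\big(\frac k{\sqrt\varepsilon}\log(2+\frac{d\sqrt\varepsilon}k)\big)$ |

Table 1: Number of matrix-vector queries. Every entry is capped at $d$, the cost of reading the matrix.

### 1.2 Our Main Results

We prove the last column of Table 1 whenever $\varepsilon$ and $k/d$ are below an absolute constant (Theorems 1 and 2). Together with the known upper bounds, this gives:

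- For every $p\in[1,\infty]$, the query complexity of LRA$_p$ is
$$\widetilde\Theta\Big(\min\Big\{d,\ \frac{k\,p^{1/6}}{\varepsilon^{1/3}},\ \frac{k}{\sqrt\varepsilon}\Big\}\Big).$$
- For spectral LRA and PCA, block Krylov is optimal up to a constant factor once $d\ge(k/\sqrt\varepsilon)^{1.01}$. When $d=O(k/\sqrt\varepsilon)$, reading the whole matrix is optimal up to a constant factor.

### 1.3 Our Side Result: Direct Sum for Matrix Functions

Given $Q\in\mathbb R^{d\times k}$ with orthonormal columns, consider computing the sketch $f(A)Q$ to error $\varepsilon$ per column. Let $\deg_\varepsilon(f)$ be the least degree of a polynomial that is uniformly within $\varepsilon$ of $f$ on $[-1,1]$. For $\|A\|_2\le1$, treating the columns separately costs $k\deg_\varepsilon(f)$ queries. We show in Theorem 3 that

> for every continuous $f$ with $\deg_{4\varepsilon}(f)\ge2$, every algorithm needs $\Omega(k\cdot\deg_{4\varepsilon}(f))$ queries in high dimension.

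For the matrix exponentials arising in MMWU, the degree is $\widetilde\Theta(T^{1/4})$. Thus a $k$-dimensional sketch costs $\widetilde\Theta(kT^{1/4})$ queries in the worst case, and the savings of [3] could not have come from a cleverer evaluation of the larger sketch.

### 1.4 Other Related Works

Carmon *et al.* [8] reduced the compression dimension of [3] from three to one. Buzaglo *et al.* [7] obtain nearly optimal regret for online top-$k$ PCA against an oblivious adversary with $k$ queries per round. Dereziński, Epperly and Meyer [12] study the matrix-vector complexity of a single linear system.

We build on four earlier ideas:

- Braverman *et al.* [6] observed that the unexplored Schur complement of a Wishart matrix remains Wishart.
- A determinant potential for the overlap with a planted subspace appears in [18].
- Replacing unexplored directions by Gaussian vectors is the idea behind the reduction in [10].
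- Lemma 7.3 follows the $\bar\partial$ method of Hörmander and Wolff for the corona problem [13, 15].

### 1.5 Roadmap

Section 2 fixes notation and Section 3 explains the ideas. Section 4 states a determinant inequality, which yields Theorem 1 in Section 5 and Theorem 2 in Section 6. Section 7 treats matrix functions and can be read independently. All proofs are in the appendix.

## 2 Notations and Preliminaries

We write $\|M\|_2$ for the spectral norm, $M^+$ for the pseudoinverse, and $\mathrm{pdet}(M)$ for the product of the nonzero eigenvalues. A *Gaussian matrix* has i.i.d. $\mathcal N(0,1)$ entries. Logarithms are natural.

Our inputs are random, so by averaging we may fix the algorithm's coins and assume it is deterministic. Its *transcript* is the list of queries and answers so far.

**Fact 2.1.** *Let $G$ be an $N\times r$ Gaussian matrix with $N\ge r$.*

*(a) [11] Each of $\sigma_{\max}(G)\le\sqrt N+\sqrt r+s$ and $\sigma_{\min}(G)\ge\sqrt N-\sqrt r-s$ fails with probability at most $e^{-s^2/2}$.*

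*(b) [9], [14, Prop. 10.4] If $r\ge2$ and $N-r\ge4$, then $\sigma_{\min}(G)\ge\frac{N-r+1}{2e\sqrt N}$ except with probability at most $2^{-(N-r)}$.*

*(c) The Wishart matrix $G^\top G$ has density proportional to $\det(X)^{(N-r-1)/2}e^{-\mathrm{Tr}X/2}$ on $X\succ0$. If $N\ge r+2$, then $\mathbb E\,\mathrm{Tr}(G^\top G)^{-1}=\frac r{N-r-1}$.*

## 3 High-Level Discussion of Our Techniques

**Thinking Step 1.** Suppose $A$ has $k$ eigenvalues equal to 1 and about $n$ more spread over $[0,1-\gamma]$. Missing the top eigenspace may add only $k\gamma$ to the squared Frobenius error, while the algorithm is allowed to add about $\varepsilon n$. So we need $\gamma\gtrsim\varepsilon n/k$.

The natural algorithms cost $\min\{n,k/\sqrt\gamma\}$, which is largest at $n\approx k/\varepsilon^{1/3}$ and $\gamma\approx(k/n)^2$. We therefore need a lower bound that remains valid when the algorithm explores a constant fraction of the space.

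**Thinking Step 2.** We hide the top eigenspace as the kernel of a singular Wishart matrix $M$, and reweight the law of $M$ by $\mathrm{pdet}(M)^{a/2}$. This opens a gap of order $(a/n)^2$. It also keeps the conditional law of the kernel explicit after any number of adaptive queries. That law depends on the transcript only through one PSD matrix $R$.

**Thinking Step 3.** We split the next query along the eigenvectors of $R$. Where $R$ is small, the algorithm does no better than random guessing, up to a factor 2. Where $R$ is large, the new overlap with the kernel is *deterministically* at most an $O(a/n)$ fraction of the overlap already collected. Hence a log-determinant potential grows by $O(a/n)$ per query in expectation. To find the kernel, it must reach $\Omega(k\log(a/k))$.

**Thinking Step 4.** For matrix functions, rotational invariance turns an algorithm into a $k\times k$ matrix polynomial $P(x)\approx f(x)I$. Its entries can have degree $t$, whereas we want a scalar polynomial of degree $O(t/k)$.

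Substitute $x=(z+1/z)/2$. Each query adds a pole at $z=0$ in only one direction. All poles can thus be removed by a matrix $\Theta(z)$ with determinant $z^t$, whose typical singular value is $|z|^{t/k}$. A corona argument then expresses $z^{O(t/k)}$ as a bounded analytic combination of the entries of $\Theta$, and this yields the scalar polynomial.

## 4 A New Determinant Inequality

**Definition 4.1.** *Let $1\le k\le n/2$. Let $\mathcal W(n,k,0)$ be the law of $M=GG^\top$ for an $n\times(n-k)$ Gaussian matrix $G$. For an integer $a\ge1$, let $\mathcal W(n,k,a)$ have density proportional to $\mathrm{pdet}(M)^{a/2}$ with respect to $\mathcal W(n,k,0)$.*

The kernel of $M$ has dimension $k$. We denote an orthonormal basis of it by $U\in\mathbb R^{n\times k}$.

**Lemma 4.2.** *Suppose an algorithm makes $t\le n/2$ queries to $M\sim\mathcal W(n,k,a)$, and let $\Pi_t$ be the orthogonal projector onto their span. Then*
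$$\mathbb E\log\det\Big(I+\frac ak\,U^\top\Pi_tU\Big)\le\frac{8at}{n}.$$

We may assume that the queries are orthonormal. After $i<n/2$ queries, extend them to an orthonormal basis determined by the transcript, and put $m=n-i$. Write $M$ in blocks of sizes $i$ and $m$, and define
$$S=M_{22}-M_{21}M_{11}^{-1}M_{12},\qquad L=M_{11}^{-1}M_{12},\qquad R=L^\top L .$$
The transcript determines $M_{11}$, $L$ and $R$. Moreover,
$$\ker M=\{(-Lz,z):z\in\ker S\}.\tag{4.1}$$
Let $Z\in\mathbb R^{m\times k}$ be an orthonormal basis of $\ker S$. Lemma 4.2 follows from the next two lemmas. (Proofs in Appendix A.)

**Lemma 4.3.** *Given the transcript, $\ker S$ has density proportional to $\det(Z^\top(I+R)Z)^{a/2}$ with respect to the uniform law on $k$-dimensional subspaces of $\mathbb R^m$.*

**Lemma 4.4.** *Suppose $R=\mathrm{diag}(r_1,\dots,r_m)\succeq0$. Under this law, $\mathbb E[ZZ^\top]$ is diagonal, and $(m-ar_j)\,\mathbb E[ZZ^\top]_{jj}\le k$ for every $j$.*

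## 5 PCA + Spectral Low-Rank Approximation

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $0<\varepsilon\le c$ and $1\le k\le cd$, every algorithm for PCA or for LRA$_\infty$ needs*
$$\Omega\Big(\min\Big\{d,\ \frac k{\sqrt\varepsilon}\log\Big(2+\frac{d\sqrt\varepsilon}{k}\Big)\Big\}\Big)$$
*queries. This holds even for inputs with $0\preceq A\preceq I$ and $\sigma_{k+1}\le(1-4\varepsilon)\sigma_k$.*

### 5.1 The Hard Instance

Let $C_0$ be a sufficiently large absolute integer. For integers with $C_0k\le a\le n\le d$, draw $M\sim\mathcal W(n,k,a)$ and set
$$B=\frac{M}{9n}\oplus I_{d-n},\qquad A=I-B,\qquad\gamma=\frac{a^2}{540\,n^2}.\tag{5.1}$$
One query to $M$ simulates one query to $A$. Let $b_1\le\dots\le b_d$ be the eigenvalues of $B$, so $b_1=\dots=b_k=0$. We pad $U$ with zero rows when needed.

**Lemma 5.1.** *For every fixed $s\in[1,n^2]$, the following event $\mathcal E_s$ has probability at least $0.9$:*
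$$\gamma\le b_{k+1},\qquad b_d\le1,\qquad\sum_{i>k}(1-b_i)^s\le\frac{100n}{\sqrt s}.$$

### 5.2 From Approximation to Overlap

A good low-rank approximation need not be close to the top eigenspace, so we measure success in a weaker way. Let $\beta_1\le\dots\le\beta_{d-k}$ be the eigenvalues of $B$ compressed to $\mathrm{span}(W)^\perp$. Define
$$\mathsf{miss}(W)=\#\{i:\beta_i<\gamma/2\}.$$

**Lemma 5.2.** *Under $\mathcal E_s$, there is a subspace of $\mathrm{span}(W)$ of dimension at least $k-\mathsf{miss}(W)$ on which $w^\top B^+w\le\frac2\gamma\|U^\top w\|^2$.*

A polynomial of degree $O(n/a)$ in $B$ turns these vectors into vectors with constant overlap with the kernel. Lemma 4.2 then gives:

**Proposition 5.3.** *Suppose a $t$-query algorithm outputs $W$ such that, with probability at least $1/2$, both $\mathcal E_s$ and $\mathsf{miss}(W)\le k/2$ hold. Then $t\ge\frac{nk}{64a}\log\frac ak$.*

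We prove these statements and Theorem 1 in Appendix B.

## 6 Low-Rank Approximation in Every Schatten Norm

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $0<\varepsilon\le c$, $1\le k\le cd$ and $p\in[1,\infty)$, every algorithm for LRA$_p$ needs*
$$\Omega\Big(\min\Big\{d,\ \frac{k\,p^{1/6}}{\varepsilon^{1/3}},\ \frac k{\sqrt\varepsilon}\Big\}\Big)$$
*queries, even for inputs with $0\preceq A\preceq I$. The hidden constant does not depend on $p$.*

The proof, in Appendix C, uses (5.1) with $a=C_0k$. The factor $p^{1/6}$ arises because only $O(n/\sqrt p)$ singular values contribute substantially to the optimal error.

*Remark* 6.1. The LRA bounds also hold for algorithms that output an arbitrary rank-$k$ matrix. Projecting $A$ onto the row space of that matrix does not increase the error.

## 7 Direct Sum for Matrix Functions

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $f:[-1,1]\to\mathbb R$ be continuous with $N=\deg_{4\varepsilon}(f)\ge2$. Let $d\ge C(kN)^2$, and fix any $Q\in\mathbb R^{d\times k}$ with orthonormal columns. Every algorithm that, for all symmetric $A$ with $\|A\|_2\le1$, outputs $Y$ with*
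$$\|Y-f(A)Q\|_F\le\varepsilon\sqrt k$$
*needs at least $kN/40000$ queries.*

**Corollary 7.1.** *For $\varepsilon$ below an absolute constant and $d$ as above, the query complexity at error $\varepsilon\sqrt k$ is*

- *$\Theta\big(k\sqrt{\beta\log(1/\varepsilon)}\big)$ for $e^{-M}Q$, where $0\preceq M\preceq\beta I$ and $\beta\ge\log(1/\varepsilon)$;*
- *$\Theta\big(k\sqrt\kappa\log(1/\varepsilon)\big)$ for $M^{-1}Q$, where $I\preceq M\preceq\kappa I$ and $\kappa\ge2$.*

The corollary follows by an affine change of variable from two known facts. The approximate degree of $e^{-x}$ on $[0,\beta]$ is $\Theta(\sqrt{\beta\log(1/\varepsilon)})$ in this range [1]. By Chebyshev's formula, the best degree-$j$ approximation to $1/x$ on $[1,\kappa]$ has error $\frac{\kappa-1}{2\kappa}\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^j$.

### 7.1 Polynomials of Bounded Cost

**Definition 7.2.** *Let $\mathcal V_0=\mathbb R^b$ be the constant vectors in $\mathbb R[x]^b$. A $b\times k$ matrix polynomial has* cost at most $t$ *if its columns lie in the last space of some chain*
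$$\mathcal V_i=\mathcal V_{i-1}+\mathbb R\cdot x\,\pi_i(x),\qquad\pi_i\in\mathcal V_{i-1},\qquad i=1,\dots,t.$$

Multiplying on the left by a constant matrix does not increase the cost. Our analytic tool is the following lemma, in which $|\cdot|$ is the Euclidean norm.

**Lemma 7.3.** *Let $q\ge0$, and let $F$ be a complex vector polynomial with $|F|=1$ on the unit circle. Suppose $|F(z)|\ge|z|^q$ and $|F'(z)|^2\le q/(1-|z|)$ for $0<|z|<1$. For every integer $D\ge\max\{1,6q\}$, there is a vector function $\Psi$, holomorphic in the disc and continuous on its closure, such that*
$$\Psi^\top F=z^D,\qquad\text{and}\qquad|\Psi-z^D\overline F|\le11\sqrt{q/D}\ \text{ on the circle.}$$

### 7.2 From a Matrix Polynomial to a Scalar Polynomial

We view functions of $x\in[-1,1]$ as functions on the unit circle through $x=(z+1/z)/2$. Let $*$ be convolution with respect to the uniform probability measure on the circle.

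**Lemma 7.4.** *For every integer $D\ge1$ there is a probability density $\kappa_D$ on the circle with the following property. Let $P$ be a $k\times k$ polynomial of cost at most $t\le kD/113^2$. Put*
$$\tau=\tfrac1k\mathrm{Tr}P,\qquad\Delta=\tfrac1{\sqrt k}\|P-\tau I\|_F .$$
*Then some real polynomial $\widetilde\tau(x)$ of degree less than $2D$ satisfies $|\tau-\widetilde\tau|\le\kappa_D*\Delta$ everywhere on the circle.*

In words, if a cheap matrix polynomial is close to a scalar one, it is close to a scalar one of low degree. We prove both lemmas in Appendix D, and Theorem 3 in Appendix E.

## 8 Conclusions

In the matrix-vector model, block size and degree multiply, both for low-rank approximation and for sketches of matrix functions. These are query lower bounds. They do not restrict algorithms that read the entries of $A$, and we have not optimized the constants.

Logarithmic gaps remain for finite $p$. They also remain for $p=\infty$ when $k/\sqrt\varepsilon\ll d\le(k/\sqrt\varepsilon)^{1+o(1)}$.

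---

# Appendix

## A Proofs for Section 4

*Proof of Lemma 4.3.* First take $a=0$. Following [6], we show by induction that $M_{11}$ is almost surely invertible and that, given the transcript, $S$ has the law of $GG^\top$ for an $m\times(m-k)$ Gaussian $G$.

The next query $v$ is orthogonal to the previous ones. Given the transcript, its answer carries the same information as $Sv$. By rotational invariance we may take $v=e_1$.

Let $g^\top$ be the first row of $G$ and $G_2$ the remaining rows. Then $Sv=(\|g\|^2,G_2g)$, whose first entry is positive. The next Schur complement is
$$G_2\big(I-gg^\top/\|g\|^2\big)G_2^\top.$$
It is independent of $(g,G_2g)$ and has the claimed law with $m-1$ in place of $m$. This completes the induction. In particular, for $a=0$, the subspace $\ker S$ is conditionally uniform and independent of $\mathrm{pdet}(S)$.

Next, as $\eta\to0$,
$$\det(M+\eta I)=\det(M_{11}+\eta I)\cdot\det\big(S+\eta(I+R)+O(\eta^2)\big).$$
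Comparing the coefficients of $\eta^k$ gives
$$\mathrm{pdet}(M)=\det(M_{11})\cdot\mathrm{pdet}(S)\cdot\det\big(Z^\top(I+R)Z\big).$$
For general $a$, the conditional law is reweighted by the $(a/2)$-th power of this product. The first factor is fixed by the transcript, and the second is independent of $\ker S$. Only the third affects the law of $\ker S$. $\square$

*Proof of Lemma 4.4.* The law is invariant under changing the sign of any coordinate, so $\mathbb E[ZZ^\top]$ is diagonal.

Put $K=I+R$. Let $X\in\mathbb R^{m\times k}$ have density proportional to $e^{-\|X\|_F^2/2}\,\omega(X)$, where
$$\omega(X)=\Big(\frac{\det X^\top KX}{\det X^\top X}\Big)^{a/2}.$$
The weight $\omega$ is bounded and depends only on the column span of $X$. Hence this span has the required law, and we may take $Z=X(X^\top X)^{-1/2}$. As for a Gaussian matrix, $X^\top X$ is independent of $Z$ and has mean $mI$.

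Let $x_j^\top$ be the $j$-th row of $X$, and let $\ell_j=[ZZ^\top]_{jj}=x_j^\top(X^\top X)^{-1}x_j$. Then $\mathbb E\|x_j\|^2=m\,\mathbb E\ell_j$.

Substitute $x_j\mapsto e^\eta x_j$ in $\int e^{-\|X\|_F^2/2}\omega(X)\,dX$. The Jacobian is $e^{k\eta}$, and the integral does not depend on $\eta$. Differentiating at $\eta=0$ gives
$$0=k-m\,\mathbb E\ell_j+a\,\mathbb E\big[(1+r_j)\,x_j^\top(X^\top KX)^{-1}x_j-\ell_j\big].$$
The bracket is a difference of diagonal entries of two projectors. It is therefore bounded, which justifies differentiating under the integral. Since $K\succeq I$, the bracket is also at most $r_j\ell_j$. Thus $m\,\mathbb E\ell_j\le k+ar_j\,\mathbb E\ell_j$. $\square$

*Proof of Lemma 4.2.* Let $\Phi_i=\log\det(I+\frac akU^\top\Pi_iU)$, so $\Phi_0=0$. Condition on the first $i$ queries and answers, and regard the next query as a unit vector $v\in\mathbb R^m$.

Write $v=v_{\rm lo}+v_{\rm hi}$, where $v_{\rm lo}$ is the projection onto the eigenspaces of $R$ with eigenvalue at most $m/(2a)$. With maxima taken over nonzero vectors,
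$$\Phi_{i+1}-\Phi_i\overset{①}{\le}\max_{u\in\ker M}\frac{\langle(0,v),u\rangle^2}{\frac ka\|u\|^2+\|\Pi_iu\|^2}\overset{②}{\le}\max_{z\in\ker S}\frac{(\langle v_{\rm lo},z\rangle+\langle v_{\rm hi},z\rangle)^2}{\frac ka\|z\|^2+z^\top Rz}\overset{③}{\le}\frac ak\|Z^\top v_{\rm lo}\|^2+\frac{2a}m .$$
The three steps are justified as follows.

- ① uses $\log\det(H+yy^\top)-\log\det H\le y^\top H^{-1}y=\max_x\frac{\langle y,x\rangle^2}{x^\top Hx}$, with $H=\frac kaI+U^\top\Pi_iU$ and $y=U^\top(0,v)$.
- ② uses (4.1).
- ③ is Cauchy–Schwarz, together with $|\langle v_{\rm lo},z\rangle|\le\|Z^\top v_{\rm lo}\|\,\|z\|$ and $\langle v_{\rm hi},z\rangle^2\le\frac{2a}mz^\top Rz$.

Lemmas 4.3 and 4.4, applied in the eigenbasis of $R$, give $\mathbb E\|Z^\top v_{\rm lo}\|^2\le2k/m$. So each expected increment is at most $4a/m\le8a/n$. $\square$

## B Proofs for Section 5

*Proof of Lemma 5.1.* Since $\mathrm{pdet}(GG^\top)=\det(G^\top G)$, Fact 2.1(c) shows that the nonzero eigenvalues of $M$ are distributed as those of $\Gamma^\top\Gamma$, for an $(n+a)\times(n-k)$ Gaussian $\Gamma$. Recall that $C_0k\le a\le n$. By Fact 2.1(a,b), these eigenvalues lie in $[a^2/(60n),\,9n]$ with probability at least $0.99$. This gives the first two conditions.

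For the third, let $X=\sum_\lambda(1+\frac{s\lambda}{9n})^{-1}$, summed over the eigenvalues of $\Gamma^\top\Gamma$. Put $h=\lceil3n/\sqrt s\rceil$.

If $h<n-k$, delete $h$ columns of $\Gamma$ to obtain $\Gamma'$. Interlacing gives $X\le h+\frac{9n}s\mathrm{Tr}(\Gamma'^\top\Gamma')^{-1}$. By Fact 2.1(c),
$$\mathbb EX\le h+\frac{9n^2}{sh}\le\frac{7n}{\sqrt s}.$$
If $h\ge n-k$, the same bound holds because $X\le h$.

By Markov's inequality, $X\le100n/\sqrt s$ with probability at least $0.93$. Finally, $(1-b)^s\le(1+sb)^{-1}$ on $[0,1]$, and the padded eigenvalues $b_i=1$ contribute nothing. $\square$

*Proof of Lemma 5.2.* Let $H=B-\frac\gamma2I$. It is invertible and has exactly $k$ negative eigenvalues. Put $j=\mathsf{miss}(W)$.

By definition, $H$ is PSD on a subspace $\mathcal X\subseteq\mathrm{span}(W)^\perp$ of dimension $d-k-j$. Let $\mathcal P\subseteq\mathrm{span}(W)$ be a largest subspace on which the form $w^\top H^{-1}w$ is positive definite.

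The form $H$ is positive definite on $H^{-1}\mathcal P$, and this space is $H$-orthogonal to $\mathcal X$. Hence the two spaces intersect trivially, and $H$ is PSD on their sum. It follows that $\dim\mathcal P+(d-k-j)\le d-k$, that is, $\dim\mathcal P\le j$.

So $w^\top H^{-1}w\le0$ on a subspace of $\mathrm{span}(W)$ of dimension at least $k-j$. The claim follows because $H^{-1}\succeq B^+-\frac2\gamma UU^\top$. $\square$

*Proof of Proposition 5.3.* Suppose $t<\frac{nk}{64a}\log\frac ak$, which is at most $n/64$. Let $\ell=\lfloor n/a\rfloor$, and define the degree-$\ell$ polynomial $\phi$ by
$$\phi(\sin^2\vartheta)=\frac{\sin((2\ell+1)\vartheta)}{(2\ell+1)\sin\vartheta}.$$
Then $\phi(0)=1$, and $x\phi(x)^2\le a^2/n^2=540\gamma$ on $[0,1]$.

Take a nonzero $w$ in the subspace of Lemma 5.2, and let $y=\phi(B)w$. The inequality in that lemma forces $U^\top w\ne0$. Also $U^\top y=U^\top w$, and
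$$\|y-UU^\top y\|^2\le540\gamma\cdot w^\top B^+w\le1080\,\|U^\top y\|^2 .$$
Thus $\|U^\top y\|^2\ge\|y\|^2/1081$. This remains true if we keep only the first $n$ coordinates of $y$. The map from $w$ to this truncated vector is injective.

Let $W_1$ be the first $n$ rows of $W$. Extend the algorithm by querying the columns of $W_1,MW_1,\dots,M^\ell W_1$. The total number of queries is $t'\le t+2kn/a\le n/2$, and their span contains all the truncated vectors above.

Hence, with probability at least $1/2$, the matrix $U^\top\Pi_{t'}U$ has at least $k/2$ eigenvalues of size at least $1/1081$. Lemma 4.2 yields
$$\frac k4\log\Big(1+\frac a{1081k}\Big)\le\frac{8at}n+16k<\frac k8\log\frac ak+16k .$$
This is false for $a/k\ge C_0$ when $C_0$ is large enough. $\square$

*Proof of Theorem 1.* Let $c=C_0^{-3}$. Use (5.1) with $n=d$ and $a=\max\{C_0k,\lceil47d\sqrt\varepsilon\rceil\}$. Then $a\le d$ and $\gamma\ge4\varepsilon$.

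With probability at least $0.9\cdot\frac23>\frac12$, the event $\mathcal E_1$ holds and the algorithm succeeds. In that case $0\preceq A\preceq I$, $\sigma_k=1$ and $\sigma_{k+1}\le1-\gamma$. We show that $\mathsf{miss}(W)\le k/2$.

*LRA$_\infty$.* Every unit vector $x\perp\mathrm{span}(W)$ has $x^\top Ax\le(1+\varepsilon)(1-\gamma)\le1-\gamma/2$. So $\mathsf{miss}(W)=0$.

*PCA.* Since $A^2\preceq A$, we have $\mathrm{Tr}(W^\top BW)\le\varepsilon k$. Interlacing gives $\beta_i\le b_{i+k}$, so
$$\frac\gamma2\,\mathsf{miss}(W)\le\sum_{i\le d-k}(b_{i+k}-\beta_i)=\mathrm{Tr}(W^\top BW)\le\frac{\gamma k}4.$$

Proposition 5.3 now gives $t\ge\frac{dk}{64a}\log\frac ak$. If $a=C_0k$, this is $\Omega(d)$. Otherwise $a\le48d\sqrt\varepsilon$ and $a/k\ge2+d\sqrt\varepsilon/k$, which gives the second term in the minimum. $\square$

## C Proof of Theorem 2: Schatten Norms

Let $c=C_0^{-3}$. Use (5.1) with
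$$a=C_0k,\qquad n=\Big\lfloor\min\big\{d,\ kp^{1/6}\varepsilon^{-1/3},\ k\varepsilon^{-1/2}\big\}\Big\rfloor\ge a .$$
Write $\sqrt\gamma=Kk/n$, where $K=C_0/\sqrt{540}$ is a large constant. Let $s=\min\{p,1/\gamma\}$, which lies in $[1,n^2]$.

With probability above $1/2$, the event $\mathcal E_s$ holds and the algorithm succeeds. By Proposition 5.3, it suffices to show that in this case $j=\mathsf{miss}(W)$ is at most $k/2$.

Let $\mathrm{OPT}=\|A-A_k\|_{S_p}^p=\sum_{i>k}(1-b_i)^p$. Since $(1-\gamma)^{-s}\le4$,
$$\mathrm{OPT}\le(1-\gamma)^{p-s}\cdot\frac{100n}{\sqrt s}\le(1-\gamma)^p\cdot\frac{400n}{\sqrt s}.\tag{C.1}$$
Multiplying $A(I-WW^\top)$ on the left by $I-WW^\top$ cannot increase its norm. Hence
$$\sum_{i\le d-k}(1-\beta_i)^p\le(1+\varepsilon)^p\,\mathrm{OPT}.\tag{C.2}$$

**Case $p\le1/\varepsilon$.** Subtract $\mathrm{OPT}$ from both sides of (C.2). The right side becomes at most $2p\varepsilon\cdot\mathrm{OPT}$.

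On the left, every term $(1-\beta_i)^p-(1-b_{i+k})^p$ is nonnegative by interlacing. The first $j$ terms are each at least
$$(1-\gamma/2)^p-(1-\gamma)^p\ge(1-\gamma)^p\,p\gamma/2.$$
Using (C.1) and $s^{-1/2}\le p^{-1/2}+\sqrt\gamma$, we get
$$j\le\frac{1600\,\varepsilon n}{\gamma\sqrt s}\le1600k\Big(\frac{\varepsilon n^3}{K^2k^3\sqrt p}+\frac{\varepsilon n^2}{Kk^2}\Big)\le1600k\Big(\frac1{K^2}+\frac1K\Big)\le\frac k2 .$$

**Case $p>1/\varepsilon$.** We have $\gamma\ge K^2\varepsilon$, so $s=1/\gamma$ and $n/\sqrt s=Kk$. The left side of (C.2) is at least $j(1-\gamma/2)^p$. Since $\frac{1-\gamma}{1-\gamma/2}\le e^{-\gamma/2}$,
$$j\le400Kk\,e^{p\varepsilon-p\gamma/2}\le400Kk\,e^{1-K^2/2}\le k/2.\qquad\square$$

## D Proofs for Sections 7.1 and 7.2

*Proof of Lemma 7.3.* Define a vector function and an antisymmetric matrix function by
$$\Psi_0=\frac{z^D\,\overline F}{|F|^2},\qquad\Xi=\frac{z^D\big(\overline{F'}\,\overline F^{\top}-\overline F\,\overline{F'}^{\top}\big)}{|F|^4}.$$
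Both are smooth on the closed disc. To see this, write $F=z^hF_0$, where $h\le q$ and $F_0$ has no zero in the closed disc. The same formulas then hold with $F_0$ in place of $F$, and with $z^{D-h}$ and $z^{D-2h}$, respectively, in place of $z^D$.

Direct computation gives $\Psi_0^\top F=z^D$ and $\bar\partial\Psi_0=\Xi F$. For $|z|=r$, the hypotheses give
$$\|\Xi(z)\|_2\le\frac{2r^D|F'|}{|F|^3}\le2r^{D/2}\sqrt{\frac q{1-r}}.$$

For $|w|\le1$, define the area integral
$$\Omega(w)=\frac1\pi\int_{|z|<1}\Xi(z)\Big(\frac1{w-z}+\frac{\bar z}{1-\bar zw}\Big)\,d\mathrm{Area}(z).$$
The kernel is at most $2/|w-z|$ in modulus, so $\Omega$ is continuous on the closed disc. The first term is the Cauchy transform and the second is holomorphic in $w$. Hence $\bar\partial\Omega=\Xi$ in the open disc.

Therefore $\Psi=\Psi_0-\Omega F$ is holomorphic. Since $\Omega$ is antisymmetric, $\Psi^\top F=z^D$.

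For $|w|=1$, the modulus of the kernel is the Poisson kernel $\frac{1-|z|^2}{|w-z|^2}$, which has mean 1 on each circle $|z|=r$. Thus, on the unit circle,
$$|\Psi-w^D\overline F|\le\|\Omega(w)\|_2\le4\sqrt q\int_0^1\frac{r^{D/2}}{\sqrt{1-r}}\,dr\le4\sqrt q\int_0^\infty\frac{e^{-Du/2}}{\sqrt u}\,du=4\sqrt{\frac{2\pi q}D}\le11\sqrt{\frac qD}.\qquad\square$$

*Proof of Lemma 7.4.* Put $q=t/k$. The proof has three parts.

**Part I: Removing the Poles.** We construct matrix polynomials $\Theta_i(z)$ such that $\Theta_i(z)\,\pi(\frac{z+1/z}2)$ is a polynomial in $z$ for every $\pi\in\mathcal V_i$. Start with $\Theta_0=I$.

Given $\Theta_{i-1}$, the function $\Theta_{i-1}\cdot x\pi_i$ has at most a simple pole at $0$. Choose a real unit vector $w_i$ whose span contains the residue, and set
$$\Theta_i=(I-w_iw_i^\top+z\,w_iw_i^\top)\,\Theta_{i-1}.$$
This removes the pole and creates no new one.

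Let $\Theta=\Theta_t$. Each of its $t$ factors is unitary on the circle, is a contraction in the disc, and has determinant $z$. The product rule gives $\|\Theta'\|_{S_1}\le t$ in the disc, and Cauchy's estimate gives $\|\Theta'\|_2\le1/(1-|z|)$.

Let $F=\mathrm{vec}(\Theta)/\sqrt k$. Then $|F|=1$ on the circle, and
$$|F|\ge|\det\Theta|^{1/k}=|z|^q,\qquad|F'|^2\le\frac{\|\Theta'\|_2\|\Theta'\|_{S_1}}k\le\frac q{1-|z|}.$$
The first inequality is AM–GM for the squared singular values. So Lemma 7.3 applies to $F$ for every integer $D'\ge D$.

**Part II: High Frequencies of the Trace.** Let $H=\mathrm{vec}\big(\Theta\cdot(P-\tau I)\big)/\sqrt k$. On the circle we have $|H|=\Delta$ and $\overline F^\top H=\frac1k\mathrm{Tr}(P-\tau I)=0$. By Part I, $\tau F+H=\mathrm{vec}(\Theta P)/\sqrt k$ is a polynomial in $z$.

Take $\Psi$ from Lemma 7.3 for the exponent $D'$. Then
$$\Psi^\top(\tau F+H)=z^{D'}\tau+(\Psi-z^{D'}\overline F)^\top H$$
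has no negative Fourier coefficients. Put $h_{D'}=-z^{-D'}(\Psi-z^{D'}\overline F)^\top H$. We conclude that
$$\widehat\tau(j)=\widehat{h_{D'}}(j)\ \text{ for all }j<-D',\qquad|h_{D'}|\le11\sqrt{q/D'}\cdot\Delta.\tag{D.1}$$

**Part III: Summing over Scales.** Let $\mathsf F_D$ be the Fejér kernel, the probability density with Fourier coefficients $(1-|j|/D)_+$. Let $\mathsf V_D=2\mathsf F_{2D}-\mathsf F_D$ and $\widetilde\tau=\mathsf V_D*\tau$. This is an even real trigonometric polynomial of degree less than $2D$, hence a polynomial in $x$ of degree less than $2D$.

Define $\mathsf K_{D'}=(z^{-2D'}+\frac12z^{-3D'})\,\mathsf F_{D'}$. All its frequencies are below $-D'$. Comparing Fourier coefficients shows that $\mathsf V_{2D'}-\mathsf V_{D'}=2\,\mathrm{Re}\,\mathsf K_{D'}$. Since $\tau$ is real, (D.1) gives
$$|(\mathsf V_{2D'}-\mathsf V_{D'})*\tau|\le2\,|\mathsf K_{D'}*h_{D'}|\le33\sqrt{q/D'}\cdot\mathsf F_{D'}*\Delta .$$
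Sum over $D'=2^iD$ for $i\ge0$, noting that $\mathsf V_{D'}*\tau=\tau$ once $D'\ge t$. With $\kappa_D=(1-2^{-1/2})\sum_{i\ge0}2^{-i/2}\mathsf F_{2^iD}$, we obtain
$$|\tau-\widetilde\tau|\le113\sqrt{q/D}\cdot\kappa_D*\Delta\le\kappa_D*\Delta.\qquad\square$$

## E Proof of Theorem 3: Direct Sum

Let $D=\lfloor N/2\rfloor\ge N/3$ and $t=\lfloor kD/113^2\rfloor$. Since $t+1>kN/40000$, it suffices to rule out algorithms with $t$ queries.

Let $E$ be the uniform distance from $f$ to the polynomials of degree less than $2D$. Since $2D\le N$, we have $E>4\varepsilon$.

**Part I: A Hard Spectral Measure.** We construct a probability measure $\mu$ on $[-1,1]$, with $J\le2D+2t+2$ atoms, such that every $k\times k$ polynomial $P$ of cost at most $t$ satisfies
$$\int\|P-fI\|_F^2\,d\mu\ge kE^2/4.\tag{E.1}$$

By duality for best uniform approximation [17], there is a signed measure $\nu$ with at most $2D+1$ atoms and total variation 1 that annihilates all polynomials of degree less than $2D$ and has $\int f\,d\nu=E$.

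Lift $|\nu|$ to the upper half of the circle. Define a probability measure $\mu_1$ on $[-1,1]$ by $\int g\,d\mu_1=\int\kappa_D*g\;d|\nu|$. By Carathéodory's theorem, some probability measure $\mu_2$ with at most $2t+1$ atoms has the same moments as $\mu_1$ up to order $2t$. Set $\mu=(|\nu|+\mu_2)/2$. None of these measures depends on $P$.

Now take $\tau,\widetilde\tau,\Delta$ from Lemma 7.4. We have
$$E=\int(f-\widetilde\tau)\,d\nu\overset{①}{\le}\int|f-\tau|\,d|\nu|+\int\Delta\,d\mu_1\overset{②}{\le}\Big(\int(f-\tau)^2d|\nu|\Big)^{\frac12}+\Big(\int\Delta^2d\mu_2\Big)^{\frac12}\overset{③}{\le}2\Big(\int\frac{\|P-fI\|_F^2}k\,d\mu\Big)^{\frac12}.$$
Step ① is Lemma 7.4. Step ② uses Cauchy–Schwarz and the fact that $\Delta^2$ is a polynomial of degree at most $2t$. Step ③ uses $\|P-fI\|_F^2/k=(f-\tau)^2+\Delta^2$. This proves (E.1).

**Part II: The Hard Matrix.** Let $x_1,\dots,x_J$ be the atoms of $\mu$, and write $\mu(x_j)$ for their masses. Choose integers $d_j\ge\frac d2\mu(x_j)+\frac d{4J}$ that sum to $d$. Let $\Lambda$ be diagonal, with $x_j$ repeated $d_j$ times. The input is $A=O^\top\Lambda O$ for a uniformly random orthogonal matrix $O$.

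**Part III: Every Algorithm Computes a Polynomial.** We reveal $O$ gradually, keeping a subspace $\mathcal K$ on which it is known. By invariance of Haar measure, given everything revealed, $O$ acts as a uniformly random isometry from $\mathcal K^\perp$ to $(O\mathcal K)^\perp$. This property is preserved when we reveal $Ov$ or $O^\top v$ for a vector $v$ determined by the past.

Process the $k$ columns of $Q$, then the $t$ queries, and then the $k$ columns of $Y$. For each of these $b=2k+t$ vectors $v$, do the following.

1. Pick a unit vector $u\perp\mathcal K$ with $v\in\mathcal K+\mathbb Ru$, and reveal $Ou$. It is uniform on the unit sphere of $(O\mathcal K)^\perp$.
2. Independently draw a chi variable $\rho$ with $d-\dim\mathcal K$ degrees of freedom and a standard Gaussian $g'$ in $O\mathcal K$. Set $g=\rho\,Ou+g'$. Then $g$ is a standard Gaussian in $\mathbb R^d$, independent of the past.
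3. Add $u$ to $\mathcal K$. This enlarges $O\mathcal K$ to $O\mathcal K+\mathbb Rg$.
4. If $v$ is a query, reveal $Av=O^\top(\Lambda Ov)$ and add it to $\mathcal K$. This adds $\Lambda Ov$ to $O\mathcal K$.

The process is well defined because $\dim\mathcal K\le2k+2t<d$. The vectors $g$ form a $d\times b$ Gaussian matrix $G$. Let $G_j$ consist of its $d_j$ rows corresponding to $x_j$.

The space $O\mathcal K$ is generated from the columns of $G$ by linear combinations and $t$ multiplications by $\Lambda$. So there is a $b\times k$ polynomial $\widehat P$ of cost at most $t$, which may depend on $G$, such that the $j$-th block of $OY$ is $G_j\widehat P(x_j)$. Also, $OQ=G\binom{S}{0}$ for an invertible $k\times k$ matrix $S$.

**Part IV: The Error.** We have $J,b=O(kN)$ and $d_j\ge d/(4J)$. For $C$ large enough, Fact 2.1(a) and a union bound show that, with probability at least $0.9$,
$$\sigma_{\min}(G_j)^2\ge0.9\,d_j\ \text{ for all }j,\qquad\|G\|_2^2\le1.1\,d .$$
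Since $OQ$ has orthonormal columns, the second bound gives $\sigma_{\min}(S)^2\ge1/(1.1d)$.

Let $P=S^{-1}(I_k\ \ 0)\,\widehat P$. This is a $k\times k$ polynomial of cost at most $t$. By (E.1),
$$\|Y-f(A)Q\|_F^2=\sum_j\Big\|G_j\Big(\widehat P(x_j)-f(x_j)\tbinom S0\Big)\Big\|_F^2\ge\frac{0.45}{1.1}\int\|P-fI\|_F^2\,d\mu\ge\frac{kE^2}{10}>k\varepsilon^2 .$$
Thus the algorithm succeeds with probability at most $0.1$. $\square$
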